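# Existence of uniformly ergodic conditional Metropolis–Hastings samplers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider two-variable samplers which update $Y$ by a Gibbs step and $X$ by a Metropolis–Hastings step, and ask for which targets *some* proposal makes the sampler uniformly ergodic. We give a necessary and sufficient condition, and show that an independence proposal with bounded weights then suffices. Every nondegenerate Gaussian target qualifies, although its Gibbs sampler is not uniformly ergodic unless $X$ and $Y$ are independent. In fact, its $X$-chain can be made $m$-minorisable if and only if the squared maximal correlation is at most $m/(m+1)$. If the marginal of $X$ is $J_0$-strongly log-concave on $\mathbb R^d$, and the missing information is at most $\gamma J_0$ with $\gamma\ge1$, we construct a sampler which mixes in $O(\gamma\log(2\gamma d))$ iterations from every starting point. This is optimal for the class up to the logarithm. We apply the results to Bayesian probit regression.

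*Keywords:* Markov chain Monte Carlo; Gibbs sampler; independence sampler; uniform ergodicity; minorisation; mixing time

2020 Mathematics Subject Classification: Primary 60J05; 60J22; 65C40; 62F15

## 1. Introduction

Many Markov chain Monte Carlo algorithms update one block of variables at a time. When a full-conditional distribution is hard to simulate, a Metropolis–Hastings step takes its place, and the theory mostly measures how much is lost by the substitution. Here we ask how much can be gained.

Let $\pi$ be a probability distribution on $\mathcal X\times\mathcal Y$ with conditional densities $f(x\mid y)$ and $f(y\mid x)$, and let $q(x'\mid x,y)$ be a proposal density. From a state with $X_n=x$, the sampler that we study moves as follows.

**Algorithm 1.** (*One iteration of the conditional Metropolis–Hastings (CMH) sampler.*)

1. Generate $Y_{n+1}=y$ from $f(\cdot\mid x)$.
2. Generate $x'$ from $q(\cdot\mid x,y)$. Put $X_{n+1}=x'$ with probability
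$$1\wedge\frac{f(x'\mid y)\,q(x\mid x',y)}{f(x\mid y)\,q(x'\mid x,y)},$$
and put $X_{n+1}=x$ otherwise.

The choice $q(x'\mid x,y)=f(x'\mid y)$ gives the deterministic-scan Gibbs sampler (DUGS). Any choice that is free of $x$ gives a *conditional independence sampler* (CIS). The *weight function* is $w=f(x'\mid y)/q(x'\mid x,y)$.

Jones, Roberts and Rosenthal [10] proved that if $w$ is bounded, then the CMH sampler inherits uniform or geometric ergodicity from DUGS. The two samplers have since been compared through conductance [4], spectral gaps [11], [18], and weak Poincaré inequalities [8]. A well-chosen update can improve on the Gibbs update quantitatively [1], [9], [12]. However, Qin and Jones [17] showed that if some CMH sampler is geometrically ergodic, then so is DUGS. Thus, no proposal can create geometric ergodicity.

The corresponding question for uniform ergodicity appears not to have been considered. *For which targets is some CMH sampler uniformly ergodic?* We shall see that the class is much larger than the class for which DUGS is uniformly ergodic. It contains every nondegenerate Gaussian target, even if we require that $w\le1.01$. For strongly log-concave targets, the entropy bounds for Gibbs samplers in [3] and [5] necessarily depend on the initial distribution. When the missing information is bounded, we obtain a CMH sampler whose mixing time bound does not.

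The construction rests on the following idea. A chain started far out walks to the centre in $m$ equal steps. The early steps go steeply downhill and would be accepted with much to spare, while the late steps would be rejected. We spend the early surplus on entering extremely small sets, and recover it in the acceptance ratio on leaving them. This resembles the energy store of Creutz [7] and the dragging moves of Neal [15], but it uses no auxiliary variable, and each step is accepted separately.

Section 2 contains notation and a matching lemma. In Section 3 we answer the question for general targets (Theorem 1). We then construct $m$-minorisable samplers under conditions of log-concavity type (Theorem 2), and show that $m$ is best possible when $Y$ is a Gaussian observation of $X$ (Theorem 3). In Section 4 we bound the worst-case mixing time for strongly log-concave marginals (Theorem 4), and show for the bivariate normal that the unusual features of our proposals are needed (Theorem 5). Section 5 treats probit regression.

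**Remark 1.** Our results describe what the class of CMH samplers can achieve, with time measured in iterations. The proposals involve conditional distributions restricted to small sets, and we do not claim that they are cheap to simulate.

## 2. Preliminaries

### 2.1. Background about Markov chains

Let $P$ be a Markov kernel with invariant distribution $\omega$. As in [10], $P$ is *uniformly ergodic* if there are $M<\infty$ and $t<1$ such that $\|P^n(x,\cdot)-\omega\|_{\rm TV}\le Mt^n$ for all $n$ and $\omega$-almost every $x$. It is *$m$-minorisable* if, for some $\delta>0$ and some probability measure $\nu$,
$$P^m(x,\cdot)\ge\delta\nu(\cdot)\tag{1}$$
for every $x$. If (1) holds for almost every $x$, then $P$ is uniformly ergodic. A set on which an inequality of the form (1) holds is *small*. An $\omega$-irreducible kernel on a countably generated space has a small set of positive measure [14, Theorem 5.2.2]. We write
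$$t_{\rm mix}(P)=\inf\Big\{n\ge1:\ \sup_x\|P^n(x,\cdot)-\omega\|_{\rm TV}\le\tfrac14\Big\}.$$

A kernel on $\mathbb R^d$ *vanishes at infinity* if $P(x,B)\to0$ as $|x|\to\infty$ for every bounded $B$. This property is preserved by composition. Hence, it rules out uniform ergodicity when $\omega$ has unbounded support.

### 2.2. The Markov chain kernels

Let $\mathcal X$ and $\mathcal Y$ carry countably generated $\sigma$-fields and $\sigma$-finite measures, written $dx$ and $dy$. Let $\pi$ have density $f(x,y)$, and suppose that its marginals $\pi_X$ and $\pi_Y$ have positive, finite densities $f_X$ and $f_Y$. We write $\pi(\cdot\mid y)$ and $\pi(\cdot\mid x)$ for the conditional distributions. For $B\subseteq\mathcal X$, let
$$f^B(x\mid y)=\frac{f(x\mid y)\mathbf 1_B(x)}{\pi(B\mid y)}.$$
Such ratios are taken to be $0$ when the denominator vanishes.

Step 2 of Algorithm 1 has a kernel $K_y$ which preserves $\pi(\cdot\mid y)$. When $f(x,y)>0$, its accepted moves have density
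$$h(x'\mid x,y)=q(x'\mid x,y)\wedge\frac{q(x\mid x',y)f(x'\mid y)}{f(x\mid y)}.\tag{2}$$
The sequence $(X_n)$ is a Markov chain, the *$X$-chain*, with invariant distribution $\pi_X$ and kernel
$$P(x,B)=\int f(y\mid x)K_y(x,B)\,dy .$$
From now on $P$ denotes this kernel, and $G$ denotes the same kernel for DUGS.

The law of $(X_{n+1},Y_{n+1})$ is obtained by applying a fixed kernel to the law of $X_n$. Therefore, the CMH sampler is uniformly ergodic if and only if $P$ is, and their mixing times differ by at most one.

By $w\le C$ we mean that $q(x'\mid x,y)\ge f(x'\mid y)/C$ everywhere. As observed in [10], it then follows from (2) that
$$K_y(x,\cdot)\ge\pi(\cdot\mid y)/C\quad\text{and}\quad P\ge G/C.\tag{3}$$

### 2.3. A matching lemma

For $A,B\subseteq\mathcal X$, say that $B$ *accommodates* $A$ if there is $c>0$ such that
$$\int\big[\pi(A'\mid y)\wedge\pi(B\mid y)\big]\,\pi_Y(dy)\ge c\,\pi_X(A')\quad\text{for all measurable }A'\subseteq A.\tag{4}$$
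This is a condition of the same kind as in Hall's marriage theorem. The next lemma uses a standard separation argument; compare [19].

**Lemma 1.** *If (4) holds, then there is a measurable $a:\mathcal X\times\mathcal Y\to[0,1]$, vanishing when $\pi(B\mid y)=0$, such that*
$$\int a(x,y)f(x\mid y)\,dx\le\pi(B\mid y)\ \text{ for all }y,\qquad\int a(x,y)f(y\mid x)\,dy\ge c\ \text{ for almost all }x\in A.$$

*Proof.* Let $(X,Y)\sim\pi$. Let $\mathcal A$ be the set of $a\in L^2(\pi)$ which take values in $[0,1]$ and satisfy the first inequality for almost all $y$. It is convex and weakly compact. Hence,
$$\{u\in L^2(\pi_X):\ u\le\mathbb E[a\mid X]\text{ for some }a\in\mathcal A\}$$
is closed and convex. Suppose that this set does not contain $c\mathbf 1_A$. Separation gives $\psi\in L^2(\pi_X)$, necessarily nonnegative, with
$$\sup_{a\in\mathcal A}\mathbb E[\psi(X)a(X,Y)]<c\,\mathbb E[\psi(X)\mathbf 1_A(X)].$$
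The inequality persists when $\psi$ is replaced by a simple function which approximates $\psi\mathbf 1_A$ closely enough from below. So we may take $\psi=\sum_{j=1}^nt_j\mathbf 1_{A_j}$, where $t_j>0$ and $\emptyset=A_0\subseteq A_1\subseteq\dots\subseteq A_n\subseteq A$.

Put $b_j(y)=\pi(A_j\mid y)\wedge\pi(B\mid y)$. Define
$$a(x,y)=\frac{b_j(y)-b_{j-1}(y)}{\pi(A_j\setminus A_{j-1}\mid y)},\qquad x\in A_j\setminus A_{j-1},$$
and $a=0$ for $x\notin A_n$. Then $a\in\mathcal A$, and (4) gives $\mathbb E[\psi a]=\sum_jt_j\mathbb E[b_j(Y)]\ge c\,\mathbb E[\psi]$. This is a contradiction, so some $a\in\mathcal A$ satisfies the second inequality. Finally, set $a(\cdot,y)=0$ for the exceptional $y$ and whenever $\pi(B\mid y)=0$. This changes $a$ only on a $\pi$-null set. ∎

## 3. Uniform ergodicity of the CMH sampler

### 3.1. A criterion for general targets

Our first result shows that, for uniform ergodicity, nothing is gained by letting the proposal depend on $x$ or stray far from the full conditional.

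**Theorem 1.** *The following are equivalent.*

(i) *Some CMH sampler for $\pi$ is uniformly ergodic.*

(ii) *Whenever $\pi_X(B_0)>0$, there are finitely many sets $B_1,\dots,B_m$ such that $\pi_X(B_m)=1$ and $B_{k-1}$ accommodates $B_k$ for $1\le k\le m$.*

(iii) *For every $C>1$, some CIS for $\pi$ with $w\le C$ is uniformly ergodic.*

*Proof.* Clearly (iii) implies (i).

Assume (i), and let $\delta=\pi_X(B_0)/2$. Choose $m$ so that $P^m(x,B_0)\ge\delta$ almost everywhere, and put
$$B_k=\{x:\ P^k(x,B_0)\ge\delta2^{k-m}\}.$$
For $k=0$ this is the given set. If $k\ge1$ and $x\in B_k$, then $\delta2^{k-m}\le P(x,B_{k-1})+\delta2^{k-1-m}$, so $P(x,B_{k-1})\ge\delta2^{-m}$. Hence, for $A'\subseteq B_k$,
$$\delta2^{-m}\pi_X(A')\le\int\pi_Y(dy)\int_{A'}f(x\mid y)K_y(x,B_{k-1})\,dx.$$
The inner integral is at most $\pi(A'\mid y)$. By invariance it is also at most $\pi(B_{k-1}\mid y)$. This proves (ii).

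Assume (ii). We first show that $G$ is $\pi_X$-irreducible. Let $\pi_X(B)>0$, and let $N=\{x:G^n(x,B)=0\text{ for all }n\ge1\}$. Then $G(x,N)=1$ on $N$, so $\pi(N\mid y)\pi(N^c\mid y)=0$ for almost all $y$. Thus, up to null sets, a subset of $N$ accommodates only subsets of $N$, and (ii) forces $\pi_X(N)\in\{0,1\}$. Invariance of $\pi_X$ excludes the value $1$. Since $G(x,\cdot)\ll\pi_X$ for all $x$, it follows that $N$ is empty.

We may therefore take $B_0$ to be a small set for $G$ of positive measure. Let $B_1,\dots,B_m$ be as in (ii), with a common constant $c$ in (4). Let $a_k$ be given by Lemma 1 for $A=B_k$ and $B=B_{k-1}$. With $\varepsilon=(1-1/C)/(2m)$, the function
$$\frac{f(x\mid y)}C+\varepsilon\sum_{k=1}^m\bigg[f^{B_{k-1}}(x\mid y)+\frac{a_k(x,y)f(x\mid y)}{\pi(B_{k-1}\mid y)}\bigg]$$
has integral at most $1$ in $x$. Add a multiple of $f(x\mid y)$ to obtain a probability density $q(x\mid y)$. Then $w\le C$, and (2) gives
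$$h(x'\mid x,y)\ge\varepsilon\,a_k(x,y)f^{B_{k-1}}(x'\mid y).$$
Hence, $P(x,B_{k-1})\ge\varepsilon c$ for almost all $x\in B_k$. From almost every starting point the chain avoids any given null set, so $P^m(x,B_0)\ge(\varepsilon c)^m$ almost everywhere. By (3), $B_0$ is small for $P$. So some power of $P$ is minorised almost everywhere, and (iii) follows. ∎

### 3.2. Targets with bounded missing information

For the rest of the paper, $\mathcal X=\mathbb R^d$ with Lebesgue measure, while $\mathcal Y$ remains arbitrary. We use the following conditions.

**(A)** There are $J>0$ and a measurable function $s:\mathbb R^d\times\mathcal Y\to\mathbb R^d$ such that, for all $x,x',y$,
$$f(y\mid x')\ge f(y\mid x)\exp\big\{s(x,y)^\top(x'-x)-\tfrac J2|x'-x|^2\big\}.$$

**(B)** There is a convex $\Phi:\mathbb R^d\to\mathbb R$ such that $|\log f_X(x)+\Phi(x)|/(1+|x|)$ is bounded.

**(T$_m$)** As $t\to\infty$, $\ \pi_X\{|x|\ge t\}\le\exp\{-Jt^2/(2m)+O(t)\}$.

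Condition (A) holds if $\log f(y\mid x)$ is twice continuously differentiable in $x$ and the *missing information* $-\nabla_x^2\log f(y\mid x)$ has no eigenvalue above $J$. It implies that $f>0$ everywhere. Integrating (A) over $y$ shows that $\mathbb E[e^{s(x,Y)^\top v}\mid X=x]\le e^{J|v|^2/2}$ for all $v$. Expanding at $v=0$, we obtain
$$\mathbb E[s(x,Y)\mid X=x]=0,\qquad\mathbb E[|s(x,Y)|^2\mid X=x]\le Jd.\tag{5}$$

We now build the small sets mentioned in the introduction, which we call *cells*. For $z\in\mathbb R^d$, let $Q_z=z+[-\frac12,\frac12)^d$ and $p(z)=\pi_X(Q_z)$. Suppose that $H>0$, $b\ge0$, and the integer $m\ge1$ satisfy
$$p(\theta z)\ge e^{-b(1+|z|)}p(z)^\theta,\qquad p(z)\le\exp\Big\{-\frac{H|z|^2}{2m}+b(1+|z|)\Big\}\tag{6}$$
for all $z\in\mathbb Z^d$ and $\theta\in[0,1]$. For $z\in\mathbb Z^d$, put
$$p_m(z)=p(z),\qquad p_k(z)=p(z)\wedge e^{-H|z|^2/(2k)}\quad(1\le k<m).$$
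Let $C_{m,z}=Q_z$. For $1\le k<m$, let $C_{k,z}\subseteq Q_z$ be a concentric cube of $\pi_X$-measure $p_k(z)$. Put also $C_{0,0}=Q_0$ and $p_0(0)=p(0)$. Finally, define the probability densities
$$g_{k,z}=\frac{f_X\mathbf 1_{C_{k,z}}}{p_k(z)},\qquad r=\frac1m\sum_{k=1}^m\sum_{z\in\mathbb Z^d}3^{-d}\,2^{-|z_1|-\dots-|z_d|}\,g_{k,z}.$$

**Lemma 2.** *Assume (6), and let $\beta=2b+(H+3)d+m$. For each $1\le k\le m$ and $z\in\mathbb Z^d$ there is $z'\in\mathbb Z^d$, equal to $0$ if $k=1$, such that $|z'-(k-1)z/k|\le\sqrt d$ and the following holds. If $x\in C_{k,z}$ and $x'\in C_{k-1,z'}$, then $|x-x'-z/k|\le2\sqrt d$ and*
$$\frac{r(x)f_X(x')}{f_X(x)}\ge g_{k-1,z'}(x')\exp\Big\{\frac{H|z|^2}{2k^2}-\beta(1+|z|)\Big\}.\tag{7}$$

*Proof.* Write $L=1+|z|$ and $\theta=(k-1)/k$. For every $k\le m$ we have
$$p_k(z)\le\exp\{-H|z|^2/(2k)+bL\}.\tag{8}$$
We claim that $z'$ can be chosen so that
$$\frac{p_{k-1}(z')}{p_k(z)}\ge\exp\Big\{\frac{H|z|^2}{2k^2}-[2b+(H+1)d]L\Big\}.\tag{9}$$
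For $k=1$ this follows from (8), because $p(0)\ge e^{-b}$ by (6).

Let $k\ge2$. The cube $Q_{\theta z}$ is covered by at most $2^d$ lattice cubes with centres within $\sqrt d$ of $\theta z$. By (6), one of these centres $z'$ satisfies
$$p(z')\ge2^{-d}e^{-bL}p_k(z)^\theta .$$
Since $|z'|\le\theta|z|+\sqrt d$, we also have, by (8),
$$e^{-H|z'|^2/(2(k-1))}\ge e^{-\theta H|z|^2/(2k)-HdL}\ge e^{-(b+Hd)L}p_k(z)^\theta .$$
Thus, $p_{k-1}(z')/p_k(z)\ge e^{-[b+(H+1)d]L}p_k(z)^{-1/k}$. Another use of (8) gives (9).

Now $r(x)/f_X(x)\ge e^{-(2d+m)L}/p_k(z)$ and $f_X(x')=p_{k-1}(z')g_{k-1,z'}(x')$, so (7) follows from (9). The bound on $x-x'-z/k$ follows from the triangle inequality. ∎

**Theorem 2.** *Suppose that (A), (B), and (T$_m$) hold. Then, for every $C>1$, there is a CIS with $w\le C$ whose $X$-chain is $m$-minorisable. In particular, this CIS is uniformly ergodic.*

*Proof.* By Prékopa's theorem [16], the function $z\mapsto\int_{Q_z}e^{-\Phi}$ is log-concave. So (B) gives the first part of (6) for large $b$, and (T$_m$) gives the second part with $H=J$. Let $B_k=\bigcup_zC_{k,z}$, so that $B_m=\mathbb R^d$. With $\varepsilon=(1-1/C)/m$, take
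$$q(x'\mid y)=\frac{f(x'\mid y)}C+\varepsilon\Big[r(x')+\sum_{k=1}^{m-1}f^{B_k}(x'\mid y)\Big].\tag{10}$$

Put $S=\sqrt{2Jd}$, $K'=(S+\beta m)/J$, and $K=K'+2\sqrt d$. Fix $k$, $z$, and $x\in C_{k,z}$. Let $z'$ be as in Lemma 2, and let $t=|z|/k$. We use values of $y$ which are typical for a point $\tilde x$ slightly nearer the origin than $x$, namely
$$\tilde x=x-Kz/|z|\ \text{ if }t\ge K,\qquad\tilde x=x\ \text{ otherwise}.$$
Let $E=\{y:|s(\tilde x,y)|\le S\}$. Then $\pi(E\mid\tilde x)\ge\frac12$ by (5). For $y\in E$ and any $x'$, (A) gives
$$f(y\mid x')\ge f(y\mid\tilde x)\exp\{-S|x'-\tilde x|-\tfrac J2|x'-\tilde x|^2\}.\tag{11}$$

Let $x'\in C_{k-1,z'}$. If $t\ge K$, then $|x'-\tilde x|\le t-K'$, and the sum of the exponents in (7) and (11) is at least
$$\tfrac J2t^2-\beta(1+mt)-St-\tfrac J2(t-K')^2=-\beta-\tfrac J2K'^2 .$$
If $t<K$, then $|x'-\tilde x|\le2K$, and the sum is at least $-\beta(1+mK)-2SK-2JK^2$. We may also apply (11) with $x$ in place of $x'$, and $|x-\tilde x|\le K$. So there is $c>0$, not depending on $k$, $z$, or $x$, such that for all $y\in E$ and all $x'$,
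$$f(y\mid x)\ge cf(y\mid\tilde x),\qquad\frac{r(x)f(x',y)}{f_X(x)}\ge c\,g_{k-1,z'}(x')f(y\mid\tilde x).\tag{12}$$

Suppose that $k\ge2$, and write $B=B_{k-1}$. By (2), (10), and (12), for $y\in E$,
$$\begin{aligned}f(y\mid x)h(x'\mid x,y)&\ge\varepsilon f^B(x'\mid y)\bigg[f(y\mid x)\wedge\frac{r(x)\int_Bf(u,y)\,du}{f_X(x)}\bigg]\\&\ge\varepsilon c\,f^B(x'\mid y)f(y\mid\tilde x).\end{aligned}$$
Integrating over $x'$ and $y\in E$ shows that $P(x,B_{k-1})\ge\varepsilon c/2$ for all $x\in B_k$.

Suppose that $k=1$. Since $r\ge3^{-d}m^{-1}g_{0,0}$, the same three displays give
$$f(y\mid x)h(x'\mid x,y)\ge\varepsilon c\,3^{-d}m^{-1}g_{0,0}(x')f(y\mid\tilde x),\qquad y\in E.$$
Following the chain through $B_m,B_{m-1},\dots,B_1$, we conclude that, for every $x\in\mathbb R^d$,
$$P^m(x,dx')\ge(\varepsilon c/2)^m\,3^{-d}m^{-1}g_{0,0}(x')\,dx'.\qquad∎$$

### 3.3. A converse

Suppose that there are measurable $\zeta:\mathcal Y\to\mathbb R^\ell$ and $\varphi:\mathcal X\to\mathbb R^\ell$, and $\sigma>0$, such that
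$$\zeta(Y)\mid X=x\ \sim\ \mathrm N(\varphi(x),\sigma^2I)\quad\text{for all }x.\tag{13}$$
The next lemma limits the speed of every CMH sampler at once. It is a discrete relative of the forward–backward martingale decomposition of Lyons and Zheng [13].

**Lemma 3.** *Assume (13). Start Algorithm 1 from $X_0\sim\pi_X$, allowing any kernels $K_y$ which preserve $\pi(\cdot\mid y)$ in step 2. Then*
$$\varphi(X_0)-\varphi(X_n)=W'-W,$$
*where $W$ and $W'$ each have law $\mathrm N(0,n\sigma^2I)$, and $W$ is independent of $X_0$.*

*Proof.* Take
$$W=\sum_{k=1}^n[\zeta(Y_k)-\varphi(X_{k-1})],\qquad W'=\sum_{k=1}^n[\zeta(Y_k)-\varphi(X_k)].$$
The $k$th term of $W$ is $\mathrm N(0,\sigma^2I)$ and is independent of $(X_0,Y_1,\dots,X_{k-1})$. This proves the claims about $W$.

Next, $(X_k,Y_k)\sim\pi$, and the later variables are conditionally independent of $Y_k$ given $X_k$. So the $k$th term of $W'$ is $\mathrm N(0,\sigma^2I)$ and is independent of $(X_k,Y_{k+1},\dots,X_n)$, which determines all later terms. ∎

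**Theorem 3.** *Assume (13). Suppose that some CMH sampler satisfies $P^m(x,\{|\varphi|\le K\})\ge\delta$ for almost all $x$, where $K<\infty$ and $\delta>0$. Then, as $t\to\infty$,*
$$\pi_X\{|\varphi|\ge t\}\le\exp\{-t^2/(2m\sigma^2)+O(t)\}.$$

*Proof.* Apply Lemma 3 with $n=m$, and increase $K$ until $\Pr(|W|>K)\le\delta/2$. Then
$$\tfrac\delta2\,\pi_X\{|\varphi|\ge t\}\le\Pr\big(|\varphi(X_0)|\ge t,\ |\varphi(X_m)|\le K,\ |W|\le K\big)\le\Pr(|W'|\ge t-2K).\qquad∎$$

The hypothesis on $P^m$ holds if $P$ is $m$-minorisable, or if $t_{\rm mix}(P)\le m$. It holds for some $m$ if $P$ is uniformly ergodic. Theorems 2 and 3 therefore match exactly in the following two settings.

**Corollary 1.** *Suppose that $Y\mid X=x\sim\mathrm N(x,J^{-1}I)$ and that (B) holds.*

(i) *Some CMH sampler has an $m$-minorisable $X$-chain if and only if (T$_m$) holds.*

(ii) *Some CMH sampler is uniformly ergodic if and only if $\mathbb E\,e^{\delta|X|^2}<\infty$ for some $\delta>0$.*

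(iii) *DUGS is not uniformly ergodic.*

*Proof.* Here (A) holds, and so does (13) with $\varphi(x)=x$ and $\sigma^2=1/J$. This gives (i). It also gives (ii), since the moment condition says that (T$_m$) holds for some $m$.

For (iii), note that $f(x\mid y)\propto f_X(x)\exp\{Jx^\top y-J|x|^2/2\}$. Compare the ball $\{|x|\le K\}$ with the unit ball centred at $(K+2)y/|y|$, whose $\pi_X$-measure is bounded below uniformly in $y\ne0$. This gives $\pi(\{|x|\le K\}\mid y)=O(e^{-J|y|})$, so $G$ vanishes at infinity. ∎

**Corollary 2.** *Let $\pi$ be a nondegenerate Gaussian distribution under which the maximal correlation of $X$ and $Y$ is $\rho>0$, and let $\gamma=\rho^2/(1-\rho^2)$. Some CMH sampler has an $m$-minorisable $X$-chain if and only if $m\ge\gamma$, that is,*
$$\rho^2\le\frac m{m+1}.$$
*In that case a CIS with $w\le C$ suffices, for any $C>1$. Every CMH sampler has $t_{\rm mix}(P)\ge\gamma$, and DUGS is not uniformly ergodic.*

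*Proof.* After separate affine changes of $x$ and $y$, we have $X\sim\mathrm N(0,I)$ and $Y\mid X=x\sim\mathrm N(Ax,I)$, where $\|A\|^2=\gamma$. Conditions (A) and (B) hold with $J=\gamma$, and (T$_m$) holds if $m\ge\gamma$. So Theorem 2 applies.

Choose unit vectors $u,v$ with $A^\top v=\sqrt\gamma\,u$. Then (13) holds with $\zeta(y)=v^\top y/\sqrt\gamma$, $\varphi(x)=u^\top x$, and $\sigma^2=1/\gamma$. Since $\varphi(X)\sim\mathrm N(0,1)$, Theorem 3 gives both lower bounds. Under DUGS, $u^\top X_n$ is a Gaussian autoregression with coefficient $\rho^2>0$, which is not uniformly ergodic. ∎

**Example 1.** Example 3 of [10] is the bivariate normal distribution with variances $2$ and $1$ and covariance $1$. It has $\rho^2=\frac12$, so it lies exactly on the boundary for $m=1$. Here (10) mixes the full conditional with a single fixed density $r$, which is bounded because $\sup_xg_{1,z}(x)=O(1+|z|)$. However little weight is given to $r$, the $X$-chain becomes 1-minorisable. For any larger correlation, no proposal achieves this.

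## 4. Mixing times

### 4.1. A bound for all starting points

The minorisation constant in Theorem 2 is tiny. We now show that, by allowing larger weights and a proposal which depends on $x$, the walk to the centre can be made to succeed with high probability.

**Theorem 4.** *Suppose that (A) holds and that $-\log f_X(x)-J_0|x|^2/2$ is convex for some $J_0>0$. Let*
$$\gamma=\max(1,J/J_0),\qquad T=\lceil40\gamma\log(10^5\gamma d)\rceil .$$
*Then there is a CMH sampler with $w\le400T$ and $t_{\rm mix}(P)\le3T$.*

By Corollary 2, the order of this bound is optimal up to the logarithm.

We shall use four standard consequences of strong log-concavity; see [6] and [20]. Translate so that $X\sim\pi_X$ has mean $0$. Then
$$\mathbb E|X|^2\le d/J_0,\qquad\Pr(|X|\ge\mathbb E|X|+t)\le e^{-J_0t^2/2}\quad(t\ge0).\tag{14}$$
Write $\mathrm{KL}(\nu)$ for the relative entropy of $\nu$ with respect to $\pi_X$. If it is finite, let $(Z,X)$ be a coupling of $\nu$ and $\pi_X$ which minimises $\mathbb E|Z-X|^2$. For $\theta\in[0,1]$, let $\nu_\theta$ be the law of $(1-\theta)Z+\theta X$. Talagrand's inequality and displacement convexity state that
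$$\mathbb E|Z-X|^2\le\frac{2\,\mathrm{KL}(\nu)}{J_0},\qquad\mathrm{KL}(\nu_\theta)\le(1-\theta)\mathrm{KL}(\nu)-\frac{J_0}2\theta(1-\theta)\mathbb E|Z-X|^2.\tag{15}$$

We also need a bound for DUGS. It adapts the transport argument of [3] and [5] to our hypotheses.

**Lemma 4.** *Under the hypotheses of Theorem 4, for all $x$ and $n\ge1$,*
$$\mathrm{KL}(G^n(x,\cdot))\le\frac J2\Big(\frac\gamma{1+\gamma}\Big)^{n-1}\mathbb E|x-X|^2 .$$

*Proof.* By (A) and (5), the relative entropy of $\pi(\cdot\mid x)$ with respect to $\pi(\cdot\mid x')$ is at most $J|x-x'|^2/2$.

Let $(Z,\tilde Z)$ be any pair with $Z\sim\nu$, and let $\tilde\nu$ be the law of $\tilde Z$. Extend the pair by drawing $Y\sim\pi(\cdot\mid Z)$ and then $X'\sim\pi(\cdot\mid Y)$. Compare this with a second law, in which $\tilde Z\sim\pi_X$, the conditional law of $Z$ given $\tilde Z$ is unchanged, $Y\sim\pi(\cdot\mid\tilde Z)$, and $X'\sim\pi(\cdot\mid Y)$. The two laws of $X'$ are $\nu G$ and $\pi_X$. The chain rule for relative entropy therefore gives
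$$\mathrm{KL}(\nu G)\le\mathrm{KL}(\tilde\nu)+\tfrac J2\mathbb E|Z-\tilde Z|^2 .$$
Taking $\nu=\delta_x$ and $\tilde\nu=\pi_X$ proves the case $n=1$. When $\mathrm{KL}(\nu)<\infty$, take $\tilde Z=(1-\theta)Z+\theta X$ as in (15), with $\theta=1/(1+\gamma)$. Since $J\theta\le J_0(1-\theta)$, we get $\mathrm{KL}(\nu G)\le(1-\theta)\mathrm{KL}(\nu)$. The result follows by induction. ∎

*Proof of Theorem 4.* Rescale $x$ so that $J_0=400d$, and increase $J$ if necessary so that $J=\gamma J_0$. By (14), $\mathbb E|X|^2\le1/400$, and so $p(0)\ge0.99$. Also,
$$p(z)\le\exp\{-\tfrac{J_0}2(|z|-\sqrt d)_+^2\}\le\exp\{-\tfrac{J_0}2|z|^2+J_0\sqrt d\,|z|\}.$$
As $p$ is log-concave, (6) holds with $H=2J$, $m=\lceil2\gamma\rceil$, and $b=J_0d$. We use the corresponding cells and density $r$.

Put $M=10^5\gamma d$ and $\eta=1/(400T)$. Then
$$400\le J\le M,\qquad Jd\le M^2,\qquad\beta\le M^2,\qquad\eta\ge M^{-2},\qquad m\le\min(T,M/10).$$

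*Step 1: an acceptance estimate.* Let $E_x=\{y:|s(x,y)|\le M^2\}$. By (5), $\pi(E_x\mid x)\ge1-\eta$. Suppose that $x\in C_{k,z}$ with $t=|z|/k\ge M^4$, and let $z'$ be as in Lemma 2. If $x'\in C_{k-1,z'}$, then $|x-x'|\le1.2t$. For $y\in E_x$, (A) and (7) give
$$\frac{r(x)f(x',y)}{f(x,y)}\ge g_{k-1,z'}(x')\exp\{Jt^2-\beta(1+mt)-1.2M^2t-0.72Jt^2\}.$$
The exponent is at least $t^2-M^3t\ge t\ge\log(1/\eta)$. Integrating over $x'\in C_{k-1,z'}$ yields
$$\eta\,r(x)\,\pi(C_{k-1,z'}\mid y)\ge f(x\mid y),\qquad y\in E_x.\tag{16}$$

*Step 2: the proposal.* For $1\le k\le m$, let
$$R_k=k(M^7+k\sqrt d),\qquad D_k=\bigcup_{|z|\ge R_k}C_{k,z}.$$
Let $D_0=Q_0$ and $D=D_1\cup\dots\cup D_m$. Then $|x|\ge M^7$ on $D$, and $|x|\le M^8$ off $D$. If $k\ge2$ and $|z|\ge R_k$, then $|z'|\ge(k-1)R_k/k-\sqrt d\ge R_{k-1}$. So, for every $k\ge1$, $|z|\ge R_k$ implies that $C_{k-1,z'}\subseteq D_{k-1}$.

For $x\in D$, let $k(x)$ be the least $k\ge1$ with $x\in D_k$. Define
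$$q(x'\mid x,y)=\eta f(x'\mid y)+\eta\,r(x')+(1-2\eta)\times\begin{cases}f^{D_{k(x)-1}}(x'\mid y),&x\in D,\\f(x'\mid y),&x\notin D.\end{cases}$$
Then $w\le1/\eta=400T$. If $x\in D$ and $y\in E_x$, then (2) and (16) give
$$h(x'\mid x,y)\ge(1-2\eta)f^{D_{k(x)-1}}(x'\mid y).$$
Hence, $P(x,D_{k(x)-1})\ge1-3\eta$. From any point of $D$, the chain therefore reaches $Q_0$ within $m$ steps with probability at least $1-3m\eta\ge0.99$.

*Step 3: the Gibbs chain.* If $|x|\le M^5$, then Lemma 4 and (15) show that $G^n(x,\cdot)$ has second moment at most $3\gamma(|x|^2+1)\le M^{11}$. By Markov's inequality,
$$G^n(x,D)\le M^{-3}\le\eta,\qquad|x|\le M^5,\ n\ge1.\tag{17}$$
If $|x|\le M^8$, then Lemma 4 gives $\mathrm{KL}(G^T(x,\cdot))\le M^{17}e^{-(T-1)/(2\gamma)}\le M^{-2}$. By Pinsker's inequality,
$$\|G^T(x,\cdot)-\pi_X\|_{\rm TV}\le0.01,\qquad x\notin D.\tag{18}$$

*Step 4: comparison off $D$.* We claim that
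$$\|P(x,\cdot)-G(x,\cdot)\|_{\rm TV}\le2\eta,\qquad x\notin D.\tag{19}$$
If $|x|\le M^5$, this follows from (17), because $h(x'\mid x,y)\ge(1-\eta)f(x'\mid y)$ whenever $x,x'\notin D$. If $|x|>M^5$, then $x\in C_{m,z}$ with $|z|/m\ge M^4$. For $y\in E_x$, (16) gives $\eta r(x)\ge f(x\mid y)$, and so $h(x'\mid x,y)\ge(1-\eta)f(x'\mid y)$ for all $x'$. Again (19) follows.

*Step 5: conclusion.* Start at $x\notin D$. By (19), we can couple the chains with kernels $P$ and $G$ so that, except with probability $2\eta T=0.005$, they agree up to time $T$ or their first visit to $D$, whichever is earlier. By (18), the Gibbs chain is in $Q_0$ at time $T$ with probability at least $0.98$. So the $P$-chain visits $Q_0\cup D$ by time $T$ with probability at least $0.975$. Together with Step 2, this shows that from every $x\in\mathbb R^d$ it visits $Q_0$ by time $2T$ with probability at least $0.96$.

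For $x\in Q_0$, the same coupling, (17), and (18) give
$$\|P^T(x,\cdot)-\pi_X\|_{\rm TV}\le3\eta T+0.01\le0.02 .$$
Distance to stationarity does not increase with time. The strong Markov property now gives $\|P^{3T}(x,\cdot)-\pi_X\|_{\rm TV}\le0.06$ for every $x$. ∎

### 4.2. Restricted proposals

Our proposal densities can have very tall spikes, and the weight bound in Theorem 4 grows with $\gamma$. Neither feature can be removed.

**Theorem 5.** *Let $\pi$ be bivariate normal with correlation $\rho$, where $0<\rho^2<1$, and let $\gamma=\rho^2/(1-\rho^2)$.*

(i) *If $\rho^2>\frac12$, then no CMH sampler with $\sup q<\infty$ is uniformly ergodic.*

(ii) *Every CMH sampler with $w\le C$ has $t_{\rm mix}(P)\ge\frac34e^{\gamma/C}$.*

*Proof.* We may take $X\sim\mathrm N(0,1)$ and $Y\mid X=x\sim\mathrm N(x,1/\gamma)$. Let $\xi$ be standard normal, and let $B=[-b,b]$.

(i) Split according to whether $|y-x|>K$, and use the second term in (2) when $|y-x|\le K$. For $|x|>b$ this gives
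$$P(x,B)\le\Pr(|\xi|>K\sqrt\gamma)+\frac{\sup q}{f_X(x)}\Pr\big(|\xi|\ge\sqrt\gamma\,(|x|-K-b)\big).$$
Since $\gamma>1$, the last term tends to $0$ as $|x|\to\infty$. As $K$ is arbitrary, $P$ vanishes at infinity.

(ii) If $C=1$, then $P=G$ and $t_{\rm mix}(P)=\infty$. Otherwise, by (3),
$$P=C^{-1}G+(1-C^{-1})R,$$
where $R$ is the $X$-chain of a sampler of the kind allowed in Lemma 3.

We claim that $GR^j$ vanishes at infinity for each integer $0\le j<\gamma$. Run $R$ for $j$ steps from $X_0\sim G(x,\cdot)=\mathrm N(\rho^2x,1-\rho^4)$, and define $W$ and $W'$ as in the proof of Lemma 3. The law of $W$ is still $\mathrm N(0,j/\gamma)$. So the event
$$F=\{|X_0-\rho^2x|\le K,\ |W|\le K\}$$
has probability close to $1$ for large $K$, uniformly in $x$. On $F\cap\{X_j\in B\}$ we have $|W'|\ge\rho^2|x|-2K-b$. Changing the law of $X_0$ to $\pi_X$, and applying Lemma 3, we find that
$$\Pr(F,\,X_j\in B)\le\frac{e^{(\rho^2|x|+K)^2/2}}{\sqrt{1-\rho^4}}\,\Pr\Big(\sqrt{j/\gamma}\,|\xi|\ge\rho^2|x|-2K-b\Big).$$
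This tends to $0$ as $|x|\to\infty$ because $j/\gamma<1$, which proves the claim.

Now expand $GP^n$ as a mixture of words in $G$ and $R$. A word without $\lceil\gamma\rceil$ consecutive letters $R$ is a product of kernels $GR^j$ with $j<\gamma$, so it vanishes at infinity. The other words have total weight at most $n(1-1/C)^{\lceil\gamma\rceil}\le ne^{-\gamma/C}$. If $n=t_{\rm mix}(P)<\infty$, it follows that
$$\pi_X(B)-\tfrac14\le\limsup_{|x|\to\infty}GP^n(x,B)\le ne^{-\gamma/C}.$$
Letting $b\to\infty$ completes the proof. ∎

Thus, for the bivariate normal, any weight bound $C>1$ permits uniform ergodicity, but a fixed bound forces a mixing time which is at least exponential in $\gamma$. A polynomial mixing time needs $C$ of order at least $\gamma/\log\gamma$, and Theorem 4 shows that order $\gamma\log\gamma$ is enough.

## 5. Application to Bayesian probit regression

Consider probit regression with $n$ binary responses, coefficient vector $X\in\mathbb R^d$, and prior $\mathrm N(0,\Sigma_0)$, where $\Sigma_0$ is positive definite. Let $A$ be the $n\times d$ design matrix, with the sign of a row reversed when its response is $0$. The data augmentation algorithm of Albert and Chib [2] is DUGS for
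$$f(x,y)\propto\exp\{-\tfrac12x^\top\Sigma_0^{-1}x-\tfrac12|y-Ax|^2\},\qquad y\in(0,\infty)^n .$$
Let $\lambda$ be the largest eigenvalue of $A\Sigma_0A^\top$. Ascolani and Zanella [5] bound its mixing time, to accuracy $\varepsilon$ in relative entropy, by $(2+\lambda)\log(\mathrm{KL}_0/\varepsilon)$, where $\mathrm{KL}_0$ is the initial relative entropy. Some dependence on the start is unavoidable for DUGS, but it can be removed by changing only the update of the coefficients.

**Theorem 6.** *Suppose that $A\ne0$, and let $\gamma=\max(1,\lambda)$.*

(i) *The Albert–Chib sampler is not uniformly ergodic.*

(ii) *For every $C>1$, some CIS with $w\le C$ has a $\lceil\lambda\rceil$-minorisable $X$-chain.*

(iii) *Some CMH sampler has $t_{\rm mix}(P)\le3\lceil40\gamma\log(10^5\gamma d)\rceil$.*

*Proof.* After a linear change of $x$ we have $\Sigma_0=I$ and $\lambda=\|A\|^2$. Let $V(x)$ be the covariance matrix of $Y$ given $X=x$. The coordinates of $Y$ are conditionally independent, and each is a unit-variance normal variable truncated to $(0,\infty)$. So $0\le V(x)\le I$. Differentiation gives
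$$-\nabla_x^2\log f(y\mid x)=A^\top V(x)A\le\lambda I,\qquad-\nabla^2\log f_X(x)=I+A^\top(I-V(x))A\ge I.$$
Also, $f_X(x)e^{|x|^2/2}$ is bounded, so (T$_m$) holds with $J=\lambda$ whenever $m\ge\lambda$. Parts (ii) and (iii) now follow from Theorems 2 and 4.

For (i), let $\Psi(v)=(I+A^\top A)^{-1}A^\top(Av)_+$, where the positive part is taken coordinatewise. Under DUGS, $Y_1-(AX_0)_+$ is bounded in probability uniformly in $X_0$. Given $Y_1$, the vector $X_1$ is Gaussian with mean $(I+A^\top A)^{-1}A^\top Y_1$ and fixed covariance. Hence, if $X_0$ is uniform on the unit ball centred at $tv$, then $X_k/t\to\Psi^k(v)$ in probability as $t\to\infty$, for each $k$.

Choose $v$ with $(Av)_+\ne0$, and put $u=A^\top(Av)_+$. Then $v^\top u=|(Av)_+|^2>0$, so $u\ne0$, and
$$(A\Psi(v))^\top(Av)_+=u^\top(I+A^\top A)^{-1}u>0 .$$
Therefore $(A\Psi(v))_+\ne0$. By induction, $\Psi^k(v)\ne0$ for every $k$. So, for each fixed $k$, $|X_k|\to\infty$ in probability as $t\to\infty$, which rules out uniform ergodicity. ∎
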